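# Dynamic Regret in Nonsmooth Games: The Variability Caused by Other Learners Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-information online learning when the losses change because other agents are learning too. Each of $n$ players has a loss that is convex in her own action and Lipschitz in all actions. We assume neither smoothness nor a zero-sum structure. We give an uncoupled randomized algorithm whose expected dynamic regret in self-play is $\mathrm{poly}(n)\big(\mathcal O(d)+\tilde{\mathcal O}(d\,C_T)\big)+V_T$, against all comparator sequences simultaneously. Here $d$ is the dimension and $C_T$ is the path-length of the comparators. The term $V_T$ is the temporal variability of the game itself, and does not count the movements of the opponents. In particular, in every fixed Lipschitz convex game, the static regret is bounded by a constant independent of the horizon. For a fixed number of players this constant is $\mathcal O(d)$ in any norm, and we prove a matching lower bound for the $\ell_\infty$ norm. The players achieve this by moving rarely, at private random times, and reacting to the last loss separately at each length scale.

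## 1 Introduction

In online convex optimization, a learner repeatedly picks a point $x_t$ in a convex set $\mathcal V\subset\mathbb R^d$ and is then shown a convex loss $\ell_t$. If the environment drifts, her performance is measured against a sequence $u_{1:T}$ by the *dynamic regret* (Zinkevich, 2003),

$$R_T(u_{1:T})\triangleq\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u_t).$$

Constant sequences give the static regret. Two quantities describe the difficulty of an instance: the *path-length* of the comparators and the *temporal variability* of the losses (Besbes et al., 2015),

$$C_T(u_{1:T})\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T(\ell_{1:T})\triangleq\sum_{t=2}^T\max_{x\in\mathcal V}|\ell_t(x)-\ell_{t-1}(x)|.$$

Campolongo and Orabona (2021) proved that a learner who uses whole loss functions, rather than subgradients, can guarantee $\tilde{\mathcal O}(\min\{V_T(\ell_{1:T}),\sqrt{T(1+C_T)}\})$. So a still environment costs only a constant, even without smoothness.

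A common reason for an environment to move is that it contains other learners. In a repeated game, $\ell_t$ is the player's loss with the current actions of her opponents plugged in. Every update by one player then adds to the temporal variability faced by the others, and $V_T(\ell_{1:T})$ can be linear in $T$ in a game that never changes. In smooth games this feedback is controlled through the variation of the gradients. That tool is lost once the losses contain an absolute value, a hinge or a maximum.

We ask whether learners have to pay for the variability that they cause each other. We show that they do not.

**Contributions.**

- In Section 4, we show that the greedy strategy fails in self-play, and that bounding the squared variation of the losses is not enough. We also prove that all dynamics, even centralized ones, suffer static regret $\Omega(\min\{d,T\})$ in some Lipschitz convex game.
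- In Section 5, we present an uncoupled algorithm with expected dynamic regret $\mathcal O(n^6d)+\tilde{\mathcal O}(n^6d\,C_T)+V_T$, where $V_T$ only measures changes of the game. It needs to know neither $C_T$ nor $V_T$. For fixed $n\ge2$ and $T\ge d$, the minimax static regret of self-play in a fixed game, over all norms, is therefore $\Theta(d)$.
- In Section 6, we give the analysis. Its main step shows that a randomly timed reaction to the last loss is profitable on average, even after accounting for the responses it provokes.

## 2 Related work

**Path-length and temporal variability.** Against an adversary, the optimal Euclidean rate in terms of path-length is $\sqrt{T(1+C_T)}$ (Zhang et al., 2018). Jadbabaie et al. (2015) and Campolongo and Orabona (2021) combine path-length with temporal variability. These bounds treat all changes of the losses alike, whatever their origin.

**Learning in smooth games.** Fast rates in self-play rest on optimistic updates (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Daskalakis et al. (2021) obtained polylogarithmic regret in finite games, and Farina et al. (2022) obtained logarithmic regret in convex games with Lipschitz gradients. Constant regret in finite games was established recently (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026), and Abbadi et al. ask whether it extends to broader classes of games. Dynamic regret and time-varying games are studied under smoothness by Zhang et al. (2022), Anagnostides et al. (2023) and Cai and Zheng (2023).

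**Alternation.** The closest results without smoothness concern two players who move in turns. Hait et al. (2025) proved $\tilde{\mathcal O}(d^{2/3}T^{1/3})$ alternating regret for bounded convex losses, and left the case of more players open. Tao and Zheng (2026) and Zhang (2026) then found the minimax alternating regret, which is logarithmic in $T$ for such losses. These results use static comparators, and unlike ours they need no Lipschitz assumption. We know of no published horizon-independent bound for general nonsmooth convex games, nor of a published path-length bound for them without a power of $T$.

**Techniques.** Our base learner is a hierarchy of exponential weights, as in algorithmic chaining (Cesa-Bianchi et al., 2017) and entropic algorithms for task systems (Coester and Lee, 2019). It tracks through Fixed Share (Herbster and Warmuth, 1998), and we analyze it with mix losses (de Rooij et al., 2014). An optimistic step much larger than the learning step appears in Hsieh et al. (2022). Random revision times are classical in evolutionary game theory (Blume, 1993). Our new ingredient is a separate random clock for each scale, together with its analysis in Lemma 6.4.

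## 3 Definitions

Player $i\in\{1,\dots,n\}$ has a non-empty compact convex set $\mathcal V_i\subset\mathbb R^{d_i}$, of diameter at most $D$ in a norm $\|\cdot\|$. The norm is arbitrary and may depend on $i$. Her loss in round $t$ is a function $f_{i,t}:\prod_j\mathcal V_j\to\mathbb R$ that is convex in her own action and satisfies

$$|f_{i,t}(x)-f_{i,t}(x')|\le G\sum_{j=1}^n\|x_j-x_j'\|.$$

We call this a sequence of *$G$-Lipschitz convex games*. The sequence is chosen before play starts. The game is *fixed* if it does not depend on $t$.

The players choose their actions $x_{i,t}$ simultaneously. Player $i$ then observes only the function $\ell_{i,t}=f_{i,t}(\cdot,x_{-i,t})$. She knows $n$, $G$, $D$ and her own set, and there is no communication or shared randomness. The *temporal variability of the game* for player $i$ is

$$V_T\triangleq\sum_{t=2}^T\nu_t,\qquad \nu_t\triangleq\max_x|f_{i,t}(x)-f_{i,t-1}(x)|.$$

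It is zero in a fixed game, however the players move.

We drop the index $i$ when discussing one player. For a function $g$, we write $\|g\|_\infty=\max|g|$ and $\operatorname{osc}g=\max g-\min g$. The notation $\tilde{\mathcal O}$ hides powers of $\ln T$. In the algorithm and its analysis we take $G=D=1$, by dividing the norms by $D$ and the losses by $GD$.

## 4 Standard strategies and their limitations

We first explain why two natural approaches do not work. Then we prove a lower bound for all algorithms.

**Greedy fails in self-play.** Playing a minimizer of the previous loss gives regret $\mathcal O(1+V_T(\ell_{1:T}))$ (Campolongo and Orabona, 2021). Let two greedy players on $[0,1]$ share the loss $|x-y|$, starting from $(0,1)$. They swap places forever. Each has regret $T/2$ against the point $1/2$, although the game is fixed.

**Bounded squared variation is not enough.** The usual analysis of smooth games shows that the squared movements of the players have a small sum. It then applies an adversarial regret bound to each player. For nonsmooth losses, the bound needed in the second step is false.

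**Theorem 4.1.** *Let $\mathcal V=[-1,1]$ and $T=N^2$. For any algorithm, there are convex $1$-Lipschitz losses with $\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2\le4$, and comparators with $C_T\le2$, such that $\mathbb E[R_T(u_{1:T})]\ge T^{1/4}/\sqrt2$.*

*Proof.* Take $\ell_t(x)=|x-\varepsilon_t/N|$ with independent uniform signs $\varepsilon_t$. Consecutive losses differ by at most $2/N$. Split the rounds into $N$ stretches of length $N$. The algorithm pays at least $1$ per stretch in expectation. In a stretch whose signs sum to $S$, the better of the two points $\pm1/N$ pays $1-|S|/N$. These points have path-length at most $2$. The expected regret is at least $\mathbb E|S|\ge\sqrt{N/2}$, by Khintchine's inequality. ∎

Next, we show that the dimension must appear in the bound. The proof hides a binary string, as in the oracle lower bounds of Nemirovski and Yudin (1983). Here the string has to stay hidden even though entire losses are revealed.

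**Theorem 4.2.** *Consider two players on $[0,1]^d$ with the $\ell_\infty$ norm. For any algorithms, even if they share randomness and observations, there are a fixed $1$-Lipschitz convex game and a player whose expected static regret is at least $\frac1{16}\min\{T,\lfloor d/8\rfloor\}$.*

*Proof.* Draw $z$ uniformly from $\{0,1\}^d$, and let $X_j(x)=\max_{l\le j}|x_l-z_l|$. Set $\bar X_0=0$, $\bar X_d=1$, and $\bar X_j=\min\{1,2X_j\}$ for $0<j<d$. Then $\pi_j=\bar X_j-\bar X_{j-1}$ defines a probability vector. Let

$$f(x,y)=\frac12\sum_{j=1}^d\pi_j(y)X_j(x)=\frac12X_d(x)-\frac12\sum_{j=1}^{d-1}\bar X_j(y)\big(X_{j+1}(x)-X_j(x)\big).$$

The first expression is convex and $1$-Lipschitz in $x$. The second is $1$-Lipschitz in $y$. Give the players the losses $f(x,y)$ and $f(y,x)$. Since $f\ge0$ and $f(z,\cdot)=0$, a player's regret against $z$ is her total loss.

Let $J(x)$ be the first index with $|x_j-z_j|\ge1/2$, or $d+1$ if there is none. If $J(x)\le d$, then $2X_j(x)\ge\bar X_j(x)$ for all $j$. Hence, if $J(x),J(y)\le d$ and $I\sim\pi(x)$, $I'\sim\pi(y)$ are independent,

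$$f(x,y)+f(y,x)\ge\tfrac14\big(\Pr(I\le I')+\Pr(I'\le I)\big)\ge\tfrac14.\tag{1}$$

We have $\pi_j(y)=0$ for $j>J(y)$. So $f(\cdot,y)$ is determined by $y$ and the bits of $z$ up to position $J(y)$. We can therefore simulate the game by revealing bits in order, only as far as needed to determine $J(x_t)$ and $J(y_t)$.

Let $J_t=\max_{s\le t}\max\{J(x_s),J(y_s)\}$ and $J_0=0$. A fresh bit is at distance at least $1/2$ from a given number with probability at least $1/2$. Each of the two actions thus advances $J_t$ by at most $2$ in expectation, and $\mathbb E J_t\le4t$. By Markov's inequality, (1) holds with probability at least $1/2$ in each round $t\le d/8$. Summing over rounds and averaging over $z$ and the two players gives the claim. ∎

**Remark.** Shrinking the cube and the losses by $\sqrt d$ gives a Euclidean lower bound of $\Omega(\sqrt d)$ for $T\ge d$.

**Remark.** A linear dependence on $C_T$ is also necessary. Babichenko (2016) proved that, for suitable constants $\lambda$ and $\varepsilon$, a randomized algorithm needs $2^{\Omega(d)}$ evaluations to find, with probability $1/2$, an $\varepsilon$-fixed point of a $\lambda$-Lipschitz self-map $g$ of $([0,1]^d,\ell_\infty)$. Consider the game with losses $\|x-y\|_\infty$ and $\|y-g(x)\|_\infty$. Each round uses one evaluation, and the two losses sum to at least $\|x-g(x)\|_\infty$. For some $T=2^{\Omega(d)}$, one player therefore has expected regret $\Omega(T)$ against her per-round minimizers, whose path-length is at most $T$. This excludes bounds of the form $\mathrm{poly}(d,\ln T)(1+C_T)^a$ with $a<1$.

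## 5 Lazy updates in dynamic games

In Theorem 4.1, each change of the loss is gone before the learner can use it. Our players move rarely, so a loss that has just been seen is likely to be seen again. Since useful changes can occur at any distance from the current point, each player keeps a model at every scale.

**Nets.** Fix a depth $K\ge1$. For $0\le k\le K$, let $\mathcal N_k$ be a maximal subset of $\mathcal V$ with pairwise distances greater than $2^{-k}$. Every point of $\mathcal V$ is within $2^{-k}$ of $\mathcal N_k$, and $\mathcal N_0$ is a single point $y_0$. We regard points at different levels as different nodes. The children of $y\in\mathcal N_{k-1}$ are

$$\mathrm{ch}(y)=\{y'\in\mathcal N_k:\|y'-y\|\le6\cdot2^{-k}\}.$$

A node may have several parents. Comparing volumes gives $1\le|\mathrm{ch}(y)|\le13^d$. The level-$K$ descendants of $y\in\mathcal N_{k-1}$ are within $12\cdot2^{-k}$ of $y$, so they form a set of diameter at most

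$$r_k\triangleq24\cdot2^{-k}.$$

**Weights.** A *model* $p$ assigns to each node $y$ of level less than $K$ a positive probability vector $p_y$ on $\mathrm{ch}(y)$. It defines a walk $Y_0=y_0$, $Y_k\sim p_{Y_{k-1}}$. We write $\mathsf E_p$ for expectation over this walk, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the associated $L^2$ inner product and norm. The symbol $\mathbb E$ is reserved for the players' coins.

For a function $g$, let $g^p(y)$ be the mean of $g(Y_K)$ for the walk started at $y$. The *component of $g$ at scale $k$* is the martingale increment

$$\Delta_kg\triangleq g^p(Y_k)-g^p(Y_{k-1}).$$

It has mean zero and satisfies

$$\mathsf E_p[g(Y_K)\Delta_kh]=\langle\Delta_kg,\Delta_kh\rangle,\qquad\|\Delta_kg\|_2\le\|g\|_\infty,\qquad|\Delta_kg|\le r_k\operatorname{Lip}(g).\tag{2}$$

Given learning rates $\eta_k$, the *mix loss* $M^L$ of a function $L$ equals $L$ on $\mathcal N_K$. For $y\in\mathcal N_{k-1}$, the mix loss and the updated model $p^L$ are

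$$M^L(y)=-\frac1{\eta_k}\ln\sum_{y'\in\mathrm{ch}(y)}p_y(y')e^{-\eta_kM^L(y')},\qquad p^L_y(y')=p_y(y')\,e^{\eta_k(M^L(y)-M^L(y'))}.\tag{3}$$

**Parameters.** We set

$$\beta=\frac1{(24n)^2},\qquad q_k=\frac{5\beta}{(k+4)(k+5)},\qquad\gamma_k=\frac{q_k}{16r_k},\qquad\eta_k=\frac{\beta q_k\gamma_k}{32},\qquad\alpha_b=\frac1{(b+1)^2}.$$

Since $q_{k+1}/q_k\ge5/7>1/\sqrt2$, both $\gamma_k$ and $\eta_k$ increase with $k$. Moreover,

$$\sum_kq_k\le\beta,\qquad\sum_k\gamma_kr_k\le\frac\beta{16},\qquad\epsilon\triangleq\sum_k\eta_kr_k\le\frac{\beta^3}{512}.\tag{4}$$

> **Algorithm 1: Lazy multiscale optimism**
>
> Start with every $p_y$ uniform, hints $h_1=\dots=h_K=0$, $L=0$ and $b=1$.
>
> For $t=1,2,\dots$:
>
> 1. Play $x_t=\mathsf E_p\big[Y_K\big(1-\sum_{k=1}^K\gamma_k\Delta_kh_k\big)\big]$.
> 2. Observe $\ell_t$ and set $L\leftarrow L+\ell_t$.
> 3. Draw independent coins $\zeta_t\sim\mathrm{Ber}(\beta)$ and $\xi_{k,t}\sim\mathrm{Ber}(q_k)$, $k=1,\dots,K$.
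> 4. If $\zeta_t=1$, set $p_y\leftarrow(1-\alpha_b)p_y^L+\alpha_b/|\mathrm{ch}(y)|$ for all $y$ at once. Then reset $L$ and all hints to $0$, and increase $b$ by one.
> 5. If $\zeta_t=0$, set $h_k\leftarrow\ell_t$ for each $k$ with $\xi_{k,t}=1$.

By (2) and (4), the factor multiplying $Y_K$ in step 1 is positive and has mean one. Hence $x_t\in\mathcal V$. A player whose coins are all zero repeats her action.

**Theorem 5.1.** *There is a universal constant $c$ with the following property. Let all $n$ players run Algorithm 1, with independent coins, on a sequence of $G$-Lipschitz convex games. Consider a player of dimension $d$ and a horizon $2\le T\le2^K$, and set $\lambda_T=c\,n^6(d+\ln T)\ln^5T$. Then*

$$\mathbb E\Big[\sup_{u_{1:T}}\big\{R_T(u_{1:T})-\lambda_T\,G\,C_T(u_{1:T})\big\}\Big]\le c\,n^6d\,GD+V_T.$$

*If the game is fixed, then for every $\delta\in(0,1)$ the supremum is at most $c\,(n^6d+n^2/\delta)\,GD$ with probability at least $1-\delta$.*

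**Discussion.** The supremum is inside the expectation, so the comparators may be chosen after seeing the whole play. In a fixed game the expected static regret is at most $c\,n^6d\,GD$. This bound depends on neither $T$ nor $K$, and it matches Theorem 4.2 for fixed $n$ and $T\ge d$. Against comparators of bounded path-length the regret is polylogarithmic, whereas Theorem 4.1 limits the usual approach to $T^{1/4}$.

**Running time.** The algorithm only evaluates losses on $\mathcal N_K$. With $K=\lceil\log_2T\rceil$, a round takes $T^{\mathcal O(d)}$ evaluations and arithmetic operations. It is therefore polynomial only in fixed dimension.

### 5.1 Applications

**Equilibria.** Consider a fixed game, and let $d=\max_id_i$. By a union bound, with probability $1-\delta$ all static regrets are at most $c\,(n^6d+n^3/\delta)GD$. The empirical distribution of play is then an $\mathcal O(1/T)$-approximate coarse correlated equilibrium. This covers, for example, players coupled through hinge losses or through exact penalties for shared constraints.

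**Unreliable opponents.** Algorithm 1 has constant learning rates, so on its own it is not a no-regret algorithm against an adversary. However, inequality (8) below holds for any losses, and the player observes its term $X$ at each update of her model. She can switch to a worst-case algorithm if $X$ exceeds $\sqrt T$. By (10), in self-play on a fixed game, the probability that anyone switches is $\mathcal O(n^3/\sqrt T)$.

## 6 Paying for laziness

We now prove Theorem 5.1. Fix a player. We continue the game after round $T$ with $f_{j,t}=f_{j,T}$ for all $j$, which does not affect the first $T$ rounds.

The rounds with $\zeta_t=1$ end the player's *blocks* $B_1,B_2,\dots$, and her model is constant within each block. Let $L_b=\sum_{t\in B_b}\ell_t$, and let $M_b$ be the mix loss of $L_b$ under the model of that block. Using the model and hints in force in round $t$, define

$$a_{k,t}=\Delta_k\ell_t,\qquad\hat a_{k,t}=\Delta_kh_k.$$

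Jensen's inequality and (2) give

$$\ell_t(x_t)\le\mathsf E_p\,\ell_t(Y_K)-\sum_k\gamma_k\langle\hat a_{k,t},a_{k,t}\rangle.\tag{5}$$

This is the only place where we use convexity of the losses.

We need three deterministic lemmas, which are proved in Appendices A, B and C. The first says that the mix losses track any comparator.

**Lemma 6.1.** *Let $N\le T$, and let $v_1,\dots,v_N\in\mathcal V$ have path-length at most $C$. Then*

$$\sum_{b=1}^N\big(M_b(y_0)-L_b(v_b)\big)\le\mathcal O\big(n^6d+n^6(d+\ln T)(\ln^5T)\,C\big)+2^{1-K}\sum_{b=1}^N|B_b|.$$

The second bounds the cost of keeping the model frozen. Let $j_t\ge1$ be the number of rounds from $t$ to the end of its block, inclusive.

**Lemma 6.2.** *For a block $B_b$ with model $p$,*

$$\mathsf E_pL_b(Y_K)-M_b(y_0)\le\frac4\beta\sum_{t\in B_b}e^{\beta j_t/4}\sum_k\eta_k\|a_{k,t}\|_2^2.$$

The third controls how one reaction of the player comes back to her through her opponents.

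**Lemma 6.3.** *Fix all coins of all players except this player's coin $\xi_{k,s}$, and suppose that her $\zeta_s=0$. Let $\ell_t$ and $\ell_t'$ be her losses for the two values of $\xi_{k,s}$. Then, for all $t>s$,*

$$\|\ell_t-\ell'_t\|_\infty\le\frac\beta8\Big(1+\frac\beta2\Big)^{t-s-1}\|a_{k,s}-\hat a_{k,s}\|_2.$$

The right-hand side involves only scale $k$. This is why each scale has its own coin: the response to a reaction at a coarse scale could overwhelm the gain at a fine one.

We can now show that the hints are profitable. Let $\mathbb E_b$ denote expectation given the history before block $b$. Set $m=144n$ and $\bar\nu_t=\nu_{t+1}+\dots+\nu_{t+m}$.

**Lemma 6.4.** *Let $A_k=\mathbb E_b\sum_{t\in B_b}\|a_{k,t}\|_2^2$. For every $k$,*

$$\mathbb E_b\sum_{t\in B_b}\langle\hat a_{k,t},a_{k,t}\rangle\ge\frac{q_k}2A_k-20\,q_kr_k\,\mathbb E_b\sum_{t\in B_b}\bar\nu_t.$$

*Proof.* We drop the indices $b$ and $k$. The increments are bounded and $|B|$ is geometric, so all sums below are absolutely integrable.

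Cut $B$ into *segments*, ending one at each round with $\zeta_t=1$ or $\xi_t=1$. Let

$$\Gamma=\mathbb E\sum_{s<t\text{ in the same segment}}\langle a_s,a_t\rangle.$$

*Step 1: the gain is close to $q\Gamma$.* Let $s^+$ be the first round $t>s$ with $\zeta_t=1$ or $\xi_t=1$, and let $I_s=\mathbb 1\{s\in B,\ \zeta_s=0\}$. On the event $I_s=1$, let $F_s^1$ and $F_s^0$ be the values of $\sum_{t=s+1}^{s^+}a_t$ when $\xi_s$ is set to $1$ and to $0$, with all other coins unchanged. Set both to zero otherwise.

The hint is zero in the first segment, and it equals $\ell_s$ in a segment that starts after $\xi_s=1$. Therefore

$$\sum_{t\in B}\langle\hat a_t,a_t\rangle=\sum_sI_s\xi_s\langle a_s,F_s^1\rangle,\qquad\Gamma=\mathbb E\sum_sI_s(1-\xi_s)\langle a_s,F_s^0\rangle.$$

The coin $\xi_s$ is independent of $(I_s,a_s,F_s^0,F_s^1)$, so

$$\mathbb E\sum_{t\in B}\langle\hat a_t,a_t\rangle=\frac q{1-q}\Gamma+q\,\mathbb E\sum_sI_s\langle a_s,F_s^1-F_s^0\rangle.\tag{6}$$

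Condition on the coins up to round $s$, with $I_s=1$. Then $s^+>s+j$ has probability at most $(1-\beta)^j$. By Lemma 6.3 and (2), the conditional mean of $\|F_s^1-F_s^0\|_2$ is at most

$$\frac\beta8\sum_{j\ge0}(1-\beta)^j\Big(1+\frac\beta2\Big)^j\|a_s-\hat a_s\|_2\le\frac14\|a_s-\hat a_s\|_2.$$

In addition,

$$\mathbb E\sum_{t\in B}\|\hat a_t\|_2^2=\mathbb E\sum_sI_s\xi_s(s^+-s)\|a_s\|_2^2\le\frac q\beta A\le A.$$

By the Cauchy–Schwarz inequality, the last term of (6) is at least $-qA/2$.

*Step 2: laziness makes $\Gamma$ large.* Let $S_t$ be the sum of $a_s$ over the rounds $s\le t$ in the segment of $t$, and let $\Sigma=\mathbb E\sum_{t\in B}\|S_t\|_2^2$. Given the past, a segment ends at $t$ with probability at least $\beta$. Expanding the squared sum of each segment gives

$$2\Gamma+A=\mathbb E\sum_{t\text{ ends a segment}}\|S_t\|_2^2\ge\beta\Sigma.$$

Call $t$ *quiet* if all coins of all players in rounds $t,\dots,t+m-1$ are zero. This event is independent of $a_t$ and of $\{t\in B\}$, and it has probability at least $1-2\beta nm=1/2$.

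If $t\in B$ is quiet, then rounds $t,\dots,t+m$ lie in one segment and have the same action profile. By (2), for $1\le j\le m$,

$$\|a_{t+j}-a_t\|_2\le\min\{2r,\bar\nu_t\}\le\sqrt{2r\bar\nu_t}.$$

Since $S_{t+m}-S_t=\sum_{j=1}^ma_{t+j}$, it follows that

$$m^2\|a_t\|_2^2\le3\|S_t\|_2^2+3\|S_{t+m}\|_2^2+6m^2r\bar\nu_t.$$

Sum over the quiet rounds of $B$ and take expectations. With $W=r\,\mathbb E\sum_{t\in B}\bar\nu_t$, we obtain $m^2A/2\le6\Sigma+6m^2W$. As $\beta m^2=36$, this gives $\beta\Sigma\ge3A-36W$, and hence $\Gamma\ge A-18W$. Substituting in (6) and using $1\le1/(1-q)\le10/9$ proves the lemma. ∎

*Proof of Theorem 5.1.* **A bound for each block.** By (5), Lemma 6.2 and $4\eta_k/\beta=\gamma_kq_k/8$,

$$\sum_{t\in B_b}\ell_t(x_t)-M_b(y_0)\le Z_b\triangleq\sum_{t\in B_b}\sum_k\gamma_k\Big(\frac{q_k}8e^{\beta j_t/4}\|a_{k,t}\|_2^2-\langle\hat a_{k,t},a_{k,t}\rangle\Big).$$

The variable $j_t$ is geometric and independent of the coins before round $t$. For $0\le\theta<\beta$, it satisfies

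$$\mathbb Ee^{\theta j_t}=\frac{\beta}{e^{-\theta}-1+\beta}\le\frac\beta{\beta-\theta}.$$

In particular, $\mathbb Ee^{\beta j_t/4}\le2$. By (4) we also have $20\sum_k\gamma_kr_kq_k\le20\beta^2/16\le1/m$. Lemma 6.4 now gives

$$\mathbb E_bZ_b\le-\frac14\sum_k\gamma_kq_kA_k+\frac1m\mathbb E_b\sum_{t\in B_b}\bar\nu_t.\tag{7}$$

**A bound for all comparators.** Let $B_1,\dots,B_N$ be the blocks that start by round $T$, and let $T'$ be the last round of $B_N$. Extend $u_{1:T}$ by $u_t=u_T$. Adding the rounds $T+1,\dots,T'$ changes the regret by at most $T'-T$.

Let $v_b$ be the comparator in the first round of $B_b$, and let $\Lambda=\lceil\ln T/\beta\rceil$. In the first $\Lambda$ rounds of a block, we bound $\ell_t(v_b)-\ell_t(u_t)$ by the path-length within the block. In later rounds we bound it by $1$. Thus

$$\sum_{b=1}^N\sum_{t\in B_b}\big(\ell_t(v_b)-\ell_t(u_t)\big)\le\Lambda C_T+\sum_{b=1}^N(|B_b|-\Lambda)_+.$$

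Apply Lemma 6.1 to $v_1,\dots,v_N$, and note that $2^{1-K}T'\le2+(T'-T)$. For $c$ large enough and every $u_{1:T}$,

$$R_T(u_{1:T})-\lambda_TC_T\le\mathcal O(n^6d)+X+\Xi,\tag{8}$$

where

$$X=\sum_{b=1}^N\Big(\sum_{t\in B_b}\ell_t(x_t)-M_b(y_0)\Big)\le\sum_{b=1}^NZ_b,\qquad\Xi=2(T'-T)+\sum_{b=1}^N(|B_b|-\Lambda)_+.$$

Neither $X$ nor $\Xi$ depends on the comparators. We have $\mathbb E\,\Xi\le2/\beta+T(1-\beta)^\Lambda/\beta\le3/\beta$. The event $\{b\le N\}$ is known before block $b$, so (7) gives $\mathbb EX\le\frac1m\sum_t\bar\nu_t\le V_T$. This proves the first claim.

**The tail bound.** By (2) and $\gamma_kr_k=q_k/16$,

$$|Z_b|\le\frac18\sum_{t\in B_b}\sum_kq_ke^{\beta j_t/4}\|a_{k,t}\|_2.$$

Since $\sum_{t\in B_b}\sum_kq_ke^{-\beta j_t/4}\le4$, the Cauchy–Schwarz inequality yields

$$\mathbb E_bZ_b^2\le\frac1{16}\mathbb E_b\sum_{t\in B_b}\sum_kq_ke^{3\beta j_t/4}\|a_{k,t}\|_2^2\le\frac14\sum_kq_kA_k.\tag{9}$$

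In a fixed game, (7), (9) and $\gamma_k\ge\gamma_1$ imply $\mathbb E_bZ_b\le-\gamma_1\operatorname{Var}_bZ_b$.

We use the inequality of Dubins and Savage (1965). For an adapted square-integrable sequence and $\gamma,z>0$, it states that, with probability at least $1-1/(1+\gamma z)$, all partial sums of $Z_b-\mathbb E_bZ_b-\gamma\operatorname{Var}_bZ_b$ are below $z$. Hence

$$\Pr\Big(\exists N':\ \sum_{b\le N'}Z_b\ge z\Big)\le\frac1{1+\gamma_1z}.\tag{10}$$

Since $1/\gamma_1=\mathcal O(n^2)$, the second claim follows from (8), (10) and Markov's inequality for $\Xi$. ∎

## 7 Conclusion

We have shown that learners who observe their whole loss functions need not pay for each other's movements, even in general-sum games without smoothness. Their dynamic regret grows only with the path-length of the comparators and the temporal variability of the game. In a fixed game their static regret is constant, with a dependence on the dimension that is optimal over all norms.

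Several questions remain. The main one is whether the same guarantee is possible in time polynomial in $d$, or without randomization. In the Euclidean norm, our bounds leave a gap between $\sqrt d$ and $d$. We have also not optimized the factor $n^6$ or the logarithms multiplying $C_T$.

## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*, 2023.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- L. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 1993.
- Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
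- N. Campolongo, F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- C. Coester, J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.
- C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 1965.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.
- S. Hait, P. Li, H. Luo, M. Zhang. Alternating regret for online convex optimization. *COLT*, 2025.
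- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.
- A. Jadbabaie, A. Rakhlin, S. Shahrampour, K. Sridharan. Online optimization: competing with dynamic comparators. *AISTATS*, 2015.
- M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
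- Y. Tao, W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.
- M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Tracking with mix losses

*Proof of Lemma 6.1.* At each level $k$, we follow the comparator with nodes $y_{k,b}\in\mathcal N_k$. Choose $y_{k,1}$ within $2^{-k}$ of $v_1$. Keep the current node while it is within $2\cdot2^{-k}$ of $v_b$. Otherwise, replace it by a node within $2^{-k}$ of $v_b$.

Between consecutive choices the comparator travels more than $2^{-k}$. So level $k$ has at most $\min\{T,2^kC\}$ replacements. Also $\|y_{k,b}-y_{k-1,b}\|\le6\cdot2^{-k}$, so $y_{k,b}$ is always a child of $y_{k-1,b}$. Since $L_b$ is $|B_b|$-Lipschitz,

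$$M_b(y_0)-L_b(v_b)\le\sum_{k=1}^K\big(M_b(y_{k-1,b})-M_b(y_{k,b})\big)+2^{1-K}|B_b|.\tag{11}$$

Fix $y\in\mathcal N_{k-1}$ and a child $y'$, and let $w_b$ be the weight $p_y(y')$ during block $b$. By (3),

$$w_{b+1}\ge(1-\alpha_b)\,w_b\,e^{\eta_k(M_b(y)-M_b(y'))}.$$

Weights are at most $1$, and $\prod_{b\ge1}(1-\alpha_b)=1/2$. Therefore, on any interval of blocks,

$$\eta_k\sum_{b=b_1}^{b_2}\big(M_b(y)-M_b(y')\big)\le\ln\frac2{w_{b_1}}.$$

The initialization and the mixing step ensure $w_b\ge b^{-2}13^{-d}$. The right-hand side is thus at most $4d$ if $b_1=1$, and at most $4d+2\ln T$ if $b_1\le T$.

The pair $(y_{k-1,b},y_{k,b})$ changes at most $2\min\{T,2^kC\}$ times. Split the blocks into the intervals on which it is constant. The total over $b$ of the sums in (11) is then at most

$$\sum_{k=1}^K\frac{4d+2(4d+2\ln T)\min\{T,2^kC\}}{\eta_k}.$$

We have $1/\eta_k=\mathcal O(n^6k^42^{-k})$, so the terms $4d/\eta_k$ sum to $\mathcal O(n^6d)$. In the remaining terms, use $2^kC$ for $k\le\lceil2\log_2T\rceil$ and $T$ for larger $k$. The first range contributes $\mathcal O(n^6(d+\ln T)(\ln^5T)\,C)$. The second contributes $\mathcal O(n^6(d+\ln T)(\ln^4T)/T)=\mathcal O(n^6d)$. ∎

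## B The cost of a frozen model

*Proof of Lemma 6.2.* Fix the model $p$. For a function $H$, define the positive semidefinite form

$$Q_H(g,h)=\sum_k\eta_k\,\mathsf E_{p^H}[\Delta_kg\,\Delta_kh],$$

where the increments are taken under $p^H$. Note that $p^0=p$.

Differentiating (3) and using induction from level $K$, the derivative of $M^H(y)$ in direction $h$ is $h^{p^H}(y)$. Consequently, the log-probability of a path under $p^H$ has derivative $-\sum_k\eta_k\Delta_kh$. Together with (2), this gives

$$\frac{d}{d\theta}\Big|_{\theta=0}M^{H+\theta h}(y_0)=\mathsf E_{p^H}h(Y_K),\qquad\frac d{d\theta}\Big|_{\theta=0}\mathsf E_{p^{H+\theta h}}\,g(Y_K)=-Q_H(g,h).\tag{12}$$

We next compare $Q_H$ with $Q_0$. Set $\eta_0=0$. Orthogonality of martingale increments and summation by parts give

$$Q_H(g,g)=\sum_k(\eta_k-\eta_{k-1})\min_\phi\mathsf E_{p^H}\big(g(Y_K)-\phi(Y_{k-1})\big)^2,$$

and the coefficients are positive. Suppose that $H$ is $\theta$-Lipschitz. The mix losses of $y\in\mathcal N_{k-1}$ and of its children then lie in an interval of length $\theta r_k$. By (3), every path is at most $e^{\epsilon\theta}$ times as likely under $p^H$ as under $p$. Hence

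$$Q_H(g,g)\le e^{\epsilon\theta}Q_0(g,g).\tag{13}$$

List the losses of the block in *reverse* order as $g_1,\dots,g_\tau$, so that $\ell_t=g_{j_t}$. Let $c_j=Q_0(g_j,g_j)^{1/2}$ and $H(\theta)=\int_0^\theta g_{\lceil s\rceil}\,ds$. Then $H(\theta)$ is $\theta$-Lipschitz and $H(\tau)=L_b$. Integrate both identities in (12), and apply the Cauchy–Schwarz inequality and (13):

$$\begin{aligned}\mathsf E_pL_b(Y_K)-M_b(y_0)&=\int_0^\tau\!\!\int_0^\theta Q_{H(s)}\big(g_{\lceil\theta\rceil},g_{\lceil s\rceil}\big)\,ds\,d\theta\\&\le\int_0^\tau\!\!\int_0^\theta e^{\epsilon(s+\theta)/2}c_{\lceil\theta\rceil}c_{\lceil s\rceil}\,ds\,d\theta\le\frac12\Big(\sum_{j=1}^\tau e^{\epsilon j/2}c_j\Big)^2.\end{aligned}$$

We have $\epsilon\le\beta/8$ and $\sum_{j\ge1}e^{-\beta j/8}\le8/\beta$. One more application of the Cauchy–Schwarz inequality bounds the last expression by $\frac4\beta\sum_je^{\beta j/4}c_j^2$. Finally, $c_{j_t}^2=\sum_k\eta_k\|a_{k,t}\|_2^2$. ∎

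## C Stability of the dynamics

For two models of the same player, define

$$\omega_k=\max_{y\in\mathcal N_{k-1}}\operatorname{osc}\ln\frac{p_y}{p'_y},\qquad\rho=\rho(p,p')=\sum_kr_k\omega_k.$$

Let $x(p,h)$ be the action prescribed by step 1 of Algorithm 1, and let $\kappa=\beta/16$.

**Lemma C.1.**

*(i) If all hints are $1$-Lipschitz, then, with increments taken under $p$,*

$$\|x(p,h)-x(p',h')\|\le2\rho+\sum_k\gamma_kr_k\|\Delta_k(h_k-h_k')\|_2.$$

*(ii) Apply step 4, with the same $b$, to $(p,L)$ and to $(p',L')$, where $L$ and $L'$ are $\tau$-Lipschitz. The new models are at distance at most $\rho+2\epsilon(\|L-L'\|_\infty+\tau\rho)$.*

*Proof.* For positive probability vectors $\pi,\pi'$ and any function $z$,

$$|\mathsf E_\pi z-\mathsf E_{\pi'}z|\le\tfrac14\operatorname{osc}(z)\operatorname{osc}\ln(\pi/\pi').\tag{14}$$

Indeed, along $\pi_\theta\propto\pi^{1-\theta}\pi'^{\,\theta}$, the derivative of the mean is the covariance of $z$ and $\ln(\pi'/\pi)$. A standard deviation is at most half the oscillation, which gives (14).

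The same bound holds for $-\frac1\eta\ln\mathsf E_\pi e^{-\eta z}$ in place of $\mathsf E_\pi z$. This quantity is the average, over $s\in[0,\eta]$, of the mean of $z$ under the law proportional to $\pi e^{-sz}$. Tilting both laws in this way preserves the oscillation of their log-ratio.

Both operations are $1$-Lipschitz in $z$ for the sup norm. Let $g$ be $1$-Lipschitz, and let $M,M'$ be the mix losses of $(p,L)$ and $(p',L')$. Induction from level $K$ shows that, at every node,

$$|g^p(y)-g^{p'}(y)|\le\rho,\qquad|M(y)-M'(y)|\le\|L-L'\|_\infty+\tau\rho.\tag{15}$$

For (i), let $\phi$ be a linear functional of dual norm one. By (2),

$$\phi(x(p,h))=\phi^p(y_0)-\sum_k\gamma_k\mathsf E_p[\Delta_k\phi\,\Delta_kh_k].$$

Replacing $h$ by $h'$ changes this by at most $\sum_k\gamma_kr_k\|\Delta_k(h_k-h_k')\|_2$. Now replace $p$ by $p'$. This has three effects.

- The first term changes by at most $\rho$, by (15).
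- Each of the two increments is bounded by $r_k$ and changes by at most $2\rho$. So their product changes pointwise by at most $4r_k\rho$.
- The law of $(Y_1,\dots,Y_k)$ changes. Each $\ln(p_y/p_y')$ with $y\in\mathcal N_{j-1}$ lies in $[-\omega_j,\omega_j]$, so the log-ratio of the two laws has oscillation at most $2\sum_{j\le k}\omega_j$. By (14), the mean of the product changes by at most $r_k^2\sum_{j\le k}\omega_j\le r_k\rho$.

By (4), the total is at most $(1+5\kappa)\rho\le2\rho$. Taking the supremum over $\phi$ proves (i).

For (ii), (3) and (15) show that the exponential update increases $\omega_k$ by at most $2\eta_k(\|L-L'\|_\infty+\tau\rho)$. The smallest interval containing the ratios of two probability vectors contains $1$. Mixing both with the uniform vector keeps the ratios in that interval, so it does not increase $\omega_k$. Multiply by $r_k$ and sum over $k$. ∎

*Proof of Lemma 6.3.* Mark the quantities of the second run with primes, and let $\sigma=\|a_{k,s}-\hat a_{k,s}\|_2$. Define

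$$e_t=\max_{t'\le t}\sum_{j=1}^n\|x_{j,t'}-x'_{j,t'}\|.$$

Let $\rho_{j,t}$ be the distance between the two models of player $j$ in round $t$. Both $e_t$ and $\rho_{j,t}$ vanish for $t\le s$. The Lipschitz assumption gives $\|\ell_{j,t}-\ell'_{j,t}\|_\infty\le e_t$ for every $j$.

Each player has the same blocks in both runs. Summing Lemma C.1(ii) over her completed blocks gives $\rho_{j,t}\le2\epsilon\sum_{t'<t}(e_{t'}+\rho_{j,t'})$. Hence

$$\sum_j\rho_{j,t}\le U_t\triangleq2\epsilon\sum_{t'<t}\Big(ne_{t'}+\sum_j\rho_{j,t'}\Big).$$

Consider the hints in a round $t>s$. With one exception, each hint is either zero in both runs or the loss of the same earlier round in both runs. Such hints differ by at most $e_{t-1}$ in sup norm.

The exception is the hint affected by $\xi_{k,s}$, until it is next replaced or reset. While it lasts, its owner keeps her model of round $s$ in both runs. So it contributes at most $\kappa\sigma$ in Lemma C.1(i). Summing that lemma over the players and using (2) and (4),

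$$\sum_j\|x_{j,t}-x'_{j,t}\|\le\kappa\sigma+2U_t+n\kappa\,e_{t-1}.$$

Both $U_t$ and $e_t$ are non-decreasing, and $n\kappa\le1/2$. It follows that $e_t\le P_t\triangleq2\kappa\sigma+4U_t$. We have $P_{s+1}=2\kappa\sigma$ and, by (4),

$$P_{t+1}-P_t=8\epsilon\Big(ne_t+\sum_j\rho_{j,t}\Big)\le10n\epsilon P_t\le\frac\beta2P_t.$$

Therefore $e_t\le2\kappa\sigma(1+\beta/2)^{t-s-1}$. Since $2\kappa=\beta/8$, this is the claim. ∎
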